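# Relative Uncertainty Learning from Every Initial State

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative uncertainty theory (RUT) extracts a principal subspace by gradient ascent on a criterion built from two determinants. Its convergence theorem concerns a differential equation with exact covariance, distinct eigenvalues and a pseudo-orthonormal initial state. We remove all these restrictions for the plain determinant ratio. The inputs are assumed independent and identically distributed, with all moments finite and not confined to a quadric cone. Then gradient ascent on blocks of at least $q$ samples converges almost surely to the set of principal subspaces of order $q$, from every full-rank initial state and at every constant learning rate. The mean squared error after $k$ steps is $O(k^{-1/2})$, and this order is exact unless the covariance is scalar. Given an eigengap, averaging yields a mean error $O(k^{-1/2})$. The constants are not explicit. For general RUT criteria that are unimodal in the scale of the weights, we also prove convergence of the noise-free flow from every full-rank state, with a principal limit from almost every one.

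**Keywords:** Relative uncertainty; On-line learning; Principal subspace analysis; Saddle points; Invariant manifolds.

## 1 Introduction

Xu [17] proposed to learn a principal subspace of order $q$ of a process in $\mathbb R^p$, with covariance $A$, by maximizing

$$J_X(W)=\frac{\varphi(\det W^TAW)}{\psi(\det W^TW)},\qquad W\in\mathbb R^{p\times q}.$$

Fiori [4, Theorems 5 and 9] identified the maximizers and gave a convergence theorem for the gradient flow. That theorem assumes that $A$ has distinct eigenvalues and that $W(0)$ is pseudo-orthonormal, meaning that $W(0)^TW(0)$ is a multiple of the identity. Time discretization is left outside its scope. Moreover, the flow has saddle equilibria, so it cannot reach a principal subspace from every such state.

Our principal result, Theorem 8, concerns the choice $\varphi(u)=\psi(u)=u$, with $A$ replaced at each step by the covariance of a few fresh samples. For non-degenerate i.i.d. inputs with finite moments, **there is no exceptional initial state**. The rule finds a principal subspace even when started on a saddle point. It needs neither orthonormalization nor a learning-rate schedule, and eigenvalues may be repeated. The probability of being far from the solution at time $k$ decays faster than any power of $k$, uniformly over the initial subspace. A rescaling of the output solves the maximization problem for general $\varphi,\psi$ as well. Theorem 10 extends Fiori's theorem for the flow itself to all full-rank initial states and all positive definite covariances.

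Section 2 reviews related work and Section 3 formulates the problem. Section 4 proves five lemmas, from which Section 5 derives the principal result. Section 6 treats the noise-free system. Sections 7 and 8 contain complements and conclusions.

## 2 Generalities on subspace learning by stochastic ascent

The landscape of the determinant ratio is known. Hauser, Eftekhari and Matzinger [5] and Eftekhari and Hauser [3] showed that it has no spurious local optima and that its saddle points are strict. They appeal to general optimization methods for convergence, and run constant-step gradient ascent experimentally.

On-line subspace estimation goes back to Krasulina and Oja. Finite-sample bounds for Oja's rule, with a random initial state and a tuned schedule, are given in [1, 8]. Pham, Rinaldo and Sarkar [13] recently reached a nearly optimal rate without knowing the eigengap. They use a boosted warm start from random states, followed by decreasing steps, orthonormalization and averaging. Adaptive steps were proposed in [6], where convergence was left open.

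The closest mechanism to ours is that of Arora, Li and Lyu [2]. For scale-invariant losses, the growth of a weight vector turns a constant learning rate into a decreasing one. They deduce bounds on the smallest gradient along the trajectory, which do not distinguish maxima from saddles. Lemma 5 is a two-sided matrix form of their observation.

That noise repels an iteration from unstable equilibria is the theme of Pemantle's theorem [12] and of its extensions, such as [7], for prescribed scalar steps. Staib et al. [15] obtain approximate second-order stationarity for preconditioned methods with tuned steps. Here the effective step is a random matrix that depends on the whole past, and the saddles may form manifolds. Lemma 7 handles both features by adapting the barrier from the proof of Hopf's maximum principle.

## 3 General definitions and problem formulation

We fix $1\le q<p$. The symbols $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the Frobenius product and norm. The matrix $A$ is positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, and $\lambda_\star:=\lambda_1\cdots\lambda_q$. The set of orthogonal projectors of rank $q$ is $\mathcal G$. For $W$ of full rank, $P(W)\in\mathcal G$ is the projector onto its range.

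**Definition 1 (Principal projectors).** *The set $\mathcal P$ consists of the projectors onto spans of orthonormal eigenvectors of $A$ for $\lambda_1,\dots,\lambda_q$.*

This set is a single point exactly when $\lambda_q>\lambda_{q+1}$. Put

$$J(W):=\frac{\det W^TAW}{\det W^TW},\qquad f(\lambda,u):=\frac{\varphi(\lambda u)}{\psi(u)},$$

so that $J_X(W)=f(J(W),\det W^TW)$. Two hypotheses will be used, one on the inputs and one on general criteria.

**(I)** The inputs are independent copies of a zero-mean vector $x$ with covariance $A$ and finite moments of all orders. No non-zero quadratic form vanishes on the support of $x$.

**(U)** The functions $\varphi,\psi$ are smooth and positive on $(0,\infty)$, and $\varphi'>0$. For each $\lambda>0$ there is $\bar u(\lambda)>0$ such that $f_u(\lambda,u)$ is positive for $u<\bar u(\lambda)$ and negative for $u>\bar u(\lambda)$.

The support condition in (I) holds whenever $x$ has a density. Hypothesis (U) spells out the monotonicity and unique-maximum conditions of [4, Theorem 9] in the form that its proof uses. The signs in (U) persist under small changes of $\lambda$, so $\bar u$ is continuous.

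**Definition 2 (On-line RUT rule).** *Fix $m\ge q$ and $\gamma>0$. Let $X_1,X_2,\dots$ be $p\times m$ matrices whose columns are successive inputs. Set*

$$\hat J(W;X):=\frac{(m-q)!}{m!}\,\frac{\det W^TXX^TW}{\det W^TW},\qquad W_{k+1}=W_k+\gamma\,\frac{\partial\hat J}{\partial W}(W_k;X_{k+1}).\tag{1}$$

A step costs $O(pqm)$ operations. For $q=1$ it is Krasulina's update [9] with a step proportional to $|W_k|^{-2}$.

Both $J$ and $\hat J$ depend only on $P(W)$, and we regard them as functions on $\mathcal G$. For $P\in\mathcal G$ let $T_P:=\{Z:Z=(I-P)ZP\}$. For $Z\in T_P$, the projector onto $(I+Z)\operatorname{Im}P$ is

$$P\oplus Z:=(P+Z)(I+Z^TZ)^{-1}(P+Z)^T=P+Z+Z^T+O(|Z|^2).$$

For a function $F$ on $\mathcal G$, let $DF(P)\in T_P$ and $D^2F(P)$ be the derivatives of $Z\mapsto F(P\oplus Z)$ at zero. Then $\partial F/\partial W=DF\cdot W(W^TW)^{-1}$. By compactness of $\mathcal G$, for all $Z\in T_P$,

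$$\big|F(P\oplus Z)-F(P)-\langle DF,Z\rangle-\tfrac12D^2F[Z,Z]\big|\le C\|F\|_{C^3}|Z|^3,\tag{2}$$

and similarly at first order. We write $g:=DJ$ and $\hat g:=D\hat J$, and along the iteration

$$P_k:=P(W_k),\quad J_k:=J(P_k),\quad g_k:=g(P_k),\quad \hat g_k:=\hat g(P_k;X_{k+1}),$$

$$G_k:=W_k^TW_k,\qquad K_k:=W_kG_k^{-2}W_k^T,\qquad Z_k:=\gamma\hat g_kK_k\in T_{P_k}.$$

Since $W_k^TZ_k=0$, rule (1) becomes

$$W_{k+1}=(I+Z_k)W_k,\qquad P_{k+1}=P_k\oplus Z_k,\qquad G_{k+1}=G_k+W_k^TZ_k^TZ_kW_k.\tag{3}$$

In particular $G_k$ is non-decreasing, so full rank is preserved. Also $|\hat g_k|\le CL_{k+1}$, where the variables $L_k:=1+|X_k|^{2q}$ are i.i.d. with all moments finite.

The operator $E_k$ is expectation given $X_1,\dots,X_k$. The positive constants $c,C$ may change from line to line. In Sections 4 and 5 they depend only on the law of $x$, on $q,m,\gamma,G_0$, and on the exponents $\epsilon,r$ where these occur. An event indexed by $N$ holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-r})$ for every $r$.

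## 4 Five useful lemmas

The first lemma gives a quantitative form of the landscape described in [3, 4, 5]. Let $\mathcal C:=\{P\in\mathcal G:AP=PA\}$. The set $\mathcal V:=J(\mathcal C)$ consists of products of $q$ eigenvalues, so it is finite.

**Lemma 3 (Landscape).**

1. *The critical set of $J$ is $\mathcal C$. Moreover, $\operatorname{dist}(P,\mathcal C)\le C|g(P)|$ and $\operatorname{dist}(J(P),\mathcal V)\le C|g(P)|^2$.*
2. *Let $P\in\mathcal C$, and let $v\in\operatorname{Im}P$ and $w\in\ker P$ be unit eigenvectors of $A$ with eigenvalues $\lambda$ and $\mu$. Then*
$$J(P\oplus twv^T)=J(P)\,\frac{1+t^2\mu/\lambda}{1+t^2}.\tag{4}$$
*If $P\notin\mathcal P$, they can be chosen with $\mu>\lambda$. The maximizers of $J$ form the set $\mathcal P$, and the maximum is $\lambda_\star$.*
3. *On $\mathcal G$, the quantity $\lambda_\star-J(P)$ is within constant factors of $\operatorname{dist}(P,\mathcal P)^2$. Near $\mathcal P$ it is also within constant factors of $|g(P)|^2$.*

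**Proof.** Write $P=UU^T$ with $U^TU=I_q$. Differentiation gives

$$g(P)=2J(P)\,(AP-PA)\,U(U^TAU)^{-1}U^T,\tag{5}$$

so $|g(P)|$ is within constant factors of $|AP-PA|$. Let $B$ be the block-diagonal part of $P$ relative to the eigenspaces of $A$. Then $|P-B|\le C|AP-PA|$. A point $P'$ of $\mathcal G$ nearest to $B$ is spanned by $q$ leading eigenvectors of $B$, which can be chosen to be eigenvectors of $A$. Thus $P'\in\mathcal C$ and $|P-P'|\le2|P-B|$. A Taylor expansion at $P'$ completes claim 1.

For (4), complete $v$ to an orthonormal eigenbasis of $\operatorname{Im}P$. The rest of claim 2 follows because every maximizer is critical.

For claim 3, Taylor expansion gives $\lambda_\star-J\le C\operatorname{dist}(P,\mathcal P)^2$. Near $\mathcal P$ the nearest critical point lies in $\mathcal P$, so $\operatorname{dist}(P,\mathcal P)\le C|g|$. Finally,

$$\lambda_\star\ge J(P\oplus tg)\ge J(P)+(t-Ct^2)|g|^2,$$

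and a small fixed $t$ gives $|g|^2\le C(\lambda_\star-J)$. Away from $\mathcal P$, compactness suffices. □

Under (U), $f$ is strictly increasing in $\lambda$. Hence the global maximizers of $J_X$ are the matrices with $P(W)\in\mathcal P$ and $\det W^TW=\bar u(\lambda_\star)$.

Hypothesis (I) is assumed in the rest of this section. The next lemma shows that the sampled gradient is unbiased and excites every direction. The identity for the expected determinant is classical [16].

**Lemma 4 (Excitation).** *For all $P\in\mathcal G$ and $Y\in T_P$,*

$$E\hat J(P)=J(P),\qquad E\hat g(P)=g(P),\qquad E\langle\hat g(P),Y\rangle^2\ge c|Y|^2.$$

**Proof.** Let $P=UU^T$ as above. By the Cauchy–Binet formula, $\det U^TXX^TU=\sum_S\det(U^TX_S)^2$, where $X_S$ runs over the $\binom mq$ choices of $q$ columns. Expanding the determinants and using independence gives $E\det(U^TX_S)^2=q!\det U^TAU$. This proves the first identity, and differentiation gives the second.

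By compactness, it remains to show that $\langle\hat g(P),Y\rangle$ is not almost surely zero when $Y\ne0$. It is a positive multiple of $\sum_S\Theta(X_S)$, where

$$\Theta(x_1,\dots,x_q):=\frac{d}{dt}\Big|_{t=0}\det\big((U+tYU)^T[x_1\cdots x_q]\big)^2 .$$

The function $\Theta$ is symmetric, is a quadratic form in each argument, and vanishes when two arguments coincide.

Suppose the sum vanishes almost surely. By continuity it vanishes whenever all columns lie in the support of $x$. Taking $x_{q+1}=\dots=x_m=x_1$ gives $(m-q+1)\Theta(x_1,\dots,x_q)=0$ for all points of the support. Applying (I) to one argument at a time yields $\Theta\equiv0$. But $\Theta(U+YU)=2|Y|^2$, a contradiction. □

From now on $N$ is large and $h:=N^{-1/2}$. The *window* is the set of times $N\le k\le2N$.

**Lemma 5 (Growth of the weights).** *We have $E|G_k|^2\le C(k+1)$. There are constants $c_1,C_1>0$ such that, w.o.p., every time $k$ of the window satisfies*

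$$c_1\sqrt N\,I_q\preceq G_k\preceq C_1\sqrt N\,I_q.\tag{6}$$

**Proof.** Put $H_k:=G_{k+1}-G_k$. By (3), $\langle G_k,H_k\rangle=\gamma^2|\hat g_k|^2$. Since $G_k\succeq G_0$, we also have $|H_k|\le C|\hat g_k|^2$. Hence

$$|G_{k+1}|^2\le|G_k|^2+CL_{k+1}^4 .$$

This gives the first claim. Rosenthal's inequality shows that $\sum_{k\le2N}L_k^4\le CN$ w.o.p., which gives the upper bound in (6).

Fix a unit vector $v\in\mathbb R^q$. The vector $a_k:=W_kG_k^{-1}v$ lies in $\operatorname{Im}P_k$, and

$$v^TH_kv=\gamma^2|\hat g_ka_k|^2,\qquad |a_k|^2=v^TG_k^{-1}v\ge1/|G_k| .$$

Lemma 4, with $Y=wa_k^T$ for a unit $w\in\ker P_k$, gives $E_k|\hat g_ka_k|^2\ge c|a_k|^2$. Also $E_k|\hat g_ka_k|^4\le C|a_k|^4$. By the Paley–Zygmund inequality, the event $|\hat g_ka_k|^2\ge c|a_k|^2$ has conditional probability bounded away from zero. By Azuma's inequality, w.o.p. it occurs at least $cN$ times before time $N$. Together with the upper bound, this gives $v^TG_Nv\ge c\sqrt N$ w.o.p.

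Apply this to a sufficiently fine fixed net of unit vectors. Since $|G_N|\le C\sqrt N$, the estimate extends to all unit $v$ with a smaller constant. Monotonicity of $G_k$ finishes the proof. □

Call a time $k$ of the window *regular* if (6) holds. At such a time $chP_k\preceq K_k\preceq ChP_k$. Since $\langle Y,Z_k\rangle=\gamma\langle YK_k,\hat g_k\rangle$, Lemma 4 gives, for all $Y\in T_{P_k}$,

$$\begin{gathered}\langle g_k,E_kZ_k\rangle\ge ch|g_k|^2,\qquad |E_kZ_k|\le Ch|g_k|,\\ E_k\langle Y,Z_k\rangle^2\ge ch^2|Y|^2,\qquad |Z_k|\le ChL_{k+1}.\end{gathered}\tag{7}$$

Define the drift $\delta F:=E_kF(P_{k+1})-F(P_k)$. By Taylor expansion, at regular times

$$\delta J\ge ch|g_k|^2-C_0h^2\tag{8}$$

for a constant $C_0$. Fix $0<\epsilon<1/4$ and put $\tau:=hN^\epsilon$. Call a time $k$ *free* if $\operatorname{dist}(J_k,\mathcal V)\ge\tau$.

**Lemma 6 (Ascent between critical values).** *W.o.p. the following hold in the window. Each step changes $J_k$ by at most $\tau$. If the times $i,\dots,j-1$ are free, then*

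$$J_j-J_i\ge(j-i)N^{-1+4\epsilon/5}-\tau .$$

*In particular, every run of free times has length $o(N)$.*

**Proof.** Put $\ell:=N^{\epsilon/5}$, so that $\tau=h\ell^5$. Let $\xi_k:=\langle g_k,Z_k\rangle$ if $k$ is regular and $L_{k+1}\le\ell$, and $\xi_k:=0$ otherwise. Then $|\xi_k|\le Ch\ell|g_k|$. At regular times, (7) and the moment bounds give $E_k\xi_k\ge ch|g_k|^2-h^2$.

Take $\theta:=1/(h\ell^3)$. By Hoeffding's lemma, for fixed $i<j$,

$$E\exp\Big(-\theta\sum_{k=i}^{j-1}(\xi_k-E_k\xi_k)-C\theta^2h^2\ell^2\sum_{k=i}^{j-1}|g_k|^2\Big)\le1 .$$

Hence, except with probability $e^{-\ell}$,

$$\sum_{k=i}^{j-1}(\xi_k-E_k\xi_k)\ge-\frac{Ch}{\ell}\sum_{k=i}^{j-1}|g_k|^2-h\ell^4 .$$

W.o.p. this holds for all pairs $i<j$, all times of the window are regular, and all the $L_{k+1}$ involved are at most $\ell$. On that event, $|J_{k+1}-J_k|\le Ch\ell\le\tau$ and $J_{k+1}-J_k\ge\xi_k-Ch^2\ell^2$. Therefore

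$$J_j-J_i\ge h\sum_{k=i}^{j-1}\big(c|g_k|^2-Ch\ell^2\big)-h\ell^4 .$$

At a free time, Lemma 3 gives $|g_k|^2\ge ch\ell^5$, so the summand is at least $h\ell^4$. This proves the inequality. The last claim follows because $J$ is bounded. □

Near a saddle, the gradient term in (8) no longer dominates. We therefore add to $J$ a correction whose drift is supplied by the noise.

**Lemma 7 (Escape).** *Let $\nu\in\mathcal V$ with $\nu<\lambda_\star$. W.o.p., the window contains no $\lceil N^{3/4}\rceil$ consecutive times at which $|J_k-\nu|\le3\tau$.*

**Proof.** Put $y:=J-\nu$, and call $\{|y|\le3\tau\}$ the *band*. We construct a function $V$ on $\mathcal G$ such that

$$|V|\le C(|y|+h),\qquad \delta V\ge h^2/2\ \text{ at regular times with }P_k\text{ in the band}.\tag{9}$$

The constants $R,\kappa,t,\rho,\beta$ below are chosen in this order and do not depend on $N$.

*Slow points.* By (8), there is $R$ such that $\delta J\ge h^2$ whenever $|g_k|\ge R\sqrt h$. Call a point of the band *slow* if $|g|<R\sqrt h$. By Lemma 3, a slow point lies within $CR\sqrt h$ of a critical point. For large $N$, that critical point has value $\nu$. Hence there is $\kappa>0$ such that $y<\kappa h$ at all slow points.

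*Targets.* Let $\mathcal T$ be the compact set of all points $Q=P'\oplus t\sqrt h\,wv^T$, where $P'\in\mathcal C$, $J(P')=\nu$, and $v,w$ are as in Lemma 3 with $\mu>\lambda$. By (4), $y(Q)\ge ct^2h$. Since $|g(Q)|\le Ct\sqrt h$, the function $y$ varies by at most $C(t+1)h$ within distance $\sqrt h$ of $Q$. Here $c,C$ do not depend on $t$. Fix $t$ so large that

$$\operatorname{dist}(P,\mathcal T)\le\sqrt h\quad\Longrightarrow\quad y(P)\ge2\kappa h.\tag{10}$$

Then fix $\rho\ge2$ such that all slow points satisfy $\operatorname{dist}(P,\mathcal T)^2\le(\rho-1)h$.

*The barrier.* For $Q\in\mathcal T$ and an integer $\beta\ge4$, put

$$s(P):=|P-Q|^2/h,\qquad b_Q(P):=(\rho-s(P))_+^{\beta}.$$

We have $Ds=-\frac4h(I-P)QP$ and $|D^2s|\le C/h$. If $\alpha_i$ are the principal angles between the two subspaces, then

$$hs=2\sum_i\sin^2\alpha_i,\qquad |(I-P)QP|^2=\sum_i\sin^2\alpha_i\cos^2\alpha_i .$$

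Thus, where $1\le s\le\rho$, we have $c/h\le|Ds|^2\le C/h$. In this region we also have $|g|\le C\sqrt h$, since $P$ is within $C\sqrt h$ of $\mathcal C$. By (7), at a regular time with $P_k$ in this region,

$$E_k\langle Ds,Z_k\rangle^2\ge ch,\qquad |\langle Ds,E_kZ_k\rangle|+E_k\big|D^2s[Z_k,Z_k]\big|\le Ch,$$

with constants independent of $\beta$. As $\|b_Q\|_{C^3}\le C_\beta h^{-3/2}$, formula (2) gives

$$\delta b_Q\ge h\beta(\rho-s)^{\beta-2}\big(c(\beta-1)-C\big)-C_\beta h^{3/2}.$$

Where $s>\rho$, we have $b_Q=0$ and so $\delta b_Q\ge0$. Fixing $\beta$ large, we obtain

$$\delta b_Q\ge(C_0+2)\,h\,(\rho-s)_+^{\beta-2}-Ch^{3/2}\qquad\text{whenever }s(P_k)\ge1.\tag{11}$$

*Gluing.* Define

$$V_1:=y+h\max_{Q\in\mathcal T}b_Q,\qquad V_2:=(2+\rho^\beta/\kappa)(y-\kappa h),\qquad V:=\max(V_1,V_2).$$

The bound on $|V|$ in (9) is clear. Also $V_2<V_1$ where $y\le\kappa h$, and $V_2\ge V_1$ where $y\ge2\kappa h$. The drift of a maximum is at least the drift of any function that attains the maximum at $P_k$. There are two cases.

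- If $V_2\ge V_1$ at $P_k$, then $y>\kappa h$. So $P_k$ is not slow, and $\delta V\ge\delta V_2\ge h^2$.
- Otherwise $y<2\kappa h$. Let $Q$ be a target nearest to $P_k$. Then $s\ge1$ by (10), and $\delta V\ge\delta J+h\,\delta b_Q$. If $P_k$ is not slow, (11) gives $\delta V\ge h^2-Ch^{5/2}$. If it is slow, then $\rho-s\ge1$, and (8) and (11) give $\delta V\ge2h^2-Ch^{5/2}$.

This proves (9).

*Exit time.* For $i$ in the window, let $\sigma$ be the first time $k\ge i$ at which $k$ is not regular, or $P_k$ is outside the band, or $k=2N$. If $\sigma>i$, then

$$|y(P_\sigma)|\le3\tau+Ch\max_{i<k\le2N}L_k,$$

and the maximum has expectation at most $CN^\epsilon$. Optional stopping and (9) give

$$E_i(\sigma-i)\le C\tau/h^2=CN^{1/2+\epsilon}.$$

By Markov's inequality, each further block of $\lceil2CN^{1/2+\epsilon}\rceil$ steps is survived with conditional probability at most $1/2$. Hence $\sigma-i\ge N^{3/4}-1$ has probability at most $C\exp(-cN^{1/4-\epsilon})$. A union bound over $i$ and Lemma 5 complete the proof. □

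## 5 Principal result about RUT

**Theorem 8 (Convergence from every initial state).** *Assume (I). Run rule (1) with any $m\ge q$, any $\gamma>0$ and any $W_0$ of full rank. Put $d_k:=\operatorname{dist}(P_k,\mathcal P)$.*

1. *For all $\epsilon,r>0$ and $k\ge1$,*
$$\Pr\big(d_k>k^{-1/4+\epsilon}\big)\le Ck^{-r}.$$
*In particular, $d_k\to0$ almost surely.*
2. *For $k\ge1$, $Ed_k^2\le Ck^{-1/2}$. Unless $A$ is a multiple of the identity, also $Ed_k^2\ge ck^{-1/2}$ for all large $k$.*
3. *If $\lambda_q>\lambda_{q+1}$, so that $\mathcal P=\{P_\star\}$, then for $n\ge1$*
$$E\Big|\frac1n\sum_{k=0}^{n-1}P_k-P_\star\Big|\le\frac C{\sqrt n}.$$

*The constants depend on $W_0$ only through $W_0^TW_0$, and so are uniform over the initial subspace.*

**Proof.** *First claim.* We may assume $\epsilon<1/4$. Work on the events of Lemmas 6 and 7, with $N$ so large that the points of $\mathcal V$ are more than $10\tau$ apart.

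Let $\nu\in\mathcal V$ and $a\in\{\nu-\tau,\ \nu+3\tau\}$. We first show that

$$\text{once }J_k\ge a\text{ in the window, }J_k\ge a-2\tau\text{ for the rest of the window.}\tag{12}$$

Otherwise, let $j$ be the first violation, and let $i-1$ be the last earlier time with $J_{i-1}\ge a$. Then $J_i\ge a-\tau$. At the times $i,\dots,j-1$ the value of $J$ lies in $[a-2\tau,a)$, so these times are free. Lemma 6 gives $J_j\ge J_i-\tau\ge a-2\tau$, a contradiction.

By Lemma 6, within $o(N)$ steps after time $N$ we have $|J_k-\nu|<\tau$ for some $\nu\in\mathcal V$. By (12), $J_k\ge\nu-3\tau$ from then on. If $\nu<\lambda_\star$, Lemma 7 forces $J_k>\nu+3\tau$ within $o(N)$ further steps. After that, $J_k\ge\nu+\tau$ by (12). The next time that is not free comes within $o(N)$ steps, and must therefore occur near a larger critical value.

Since $\mathcal V$ is finite, $J_k$ comes within $\tau$ of $\lambda_\star$ after $o(N)$ steps in all. It then stays at least $\lambda_\star-3\tau$ until time $2N$. By Lemma 3, $d_k^2\le CN^{-1/2+\epsilon}$ for $k\in\{2N-1,2N\}$, w.o.p. This proves the probability bound. Almost sure convergence follows from the Borel–Cantelli lemma.

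*Second claim.* Put $e_k:=\lambda_\star-J_k$. For each $k$ in the window, the first claim and Lemma 5 show that $k$ is regular and $e_k\le N^{-1/4}$, except with probability $O(N^{-2})$. On this event, (8) and Lemma 3 give $E_ke_{k+1}\le(1-ch)e_k+Ch^2$. Since $e_k$ is bounded,

$$Ee_{k+1}\le(1-ch)Ee_k+Ch^2\qquad(N\le k<2N).$$

Iteration gives $Ee_k\le Ch$ for $k\in\{2N-1,2N\}$.

Now suppose $\lambda_1>\lambda_p$. At each point of $\mathcal P$, the form $-D^2J$ is positive semidefinite. By (4), it has an eigenvalue at least $2\lambda_\star(1-\lambda_p/\lambda_1)$. On the event above, $-D^2J(P_k)$ therefore has an eigenvalue at least $c$ and none below $-o(1)$. By (7), $-E_kD^2J[Z_k,Z_k]\ge ch^2$. Moreover, $\langle g_k,E_kZ_k\rangle\le Ch|g_k|^2\le Che_k$. Formula (2) now yields

$$Ee_{k+1}\ge(1-Ch)Ee_k+ch^2 .$$

Iteration gives $Ee_k\ge ch$ for $k\in\{2N-1,2N\}$. Lemma 3 converts both bounds into bounds on $Ed_k^2$.

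*Third claim.* Put $M_k:=W_kW_k^T$. Since $Z_kM_k=\gamma\hat g_k$, equation (3) gives

$$M_{k+1}-M_k=\gamma(\hat g_k+\hat g_k^T)+Z_kM_kZ_k^T .$$

The last term is positive semidefinite, and $\hat g_k$ has trace zero. Hence $\sum_{k<n}Z_kM_kZ_k^T$ has norm at most $\operatorname{tr}M_n-\operatorname{tr}M_0$, and

$$\gamma\Big|\sum_{k<n}(\hat g_k+\hat g_k^T)\Big|\le2\operatorname{tr}M_n=2\operatorname{tr}G_n .$$

By Lemma 5, the right side has expectation $O(\sqrt n)$. The terms $\hat g_k-g_k$ are martingale differences with bounded variance. Therefore

$$E\Big|\sum_{k<n}(g_k+g_k^T)\Big|\le C\sqrt n.\tag{13}$$

Put $\Delta_k:=P_k-P_\star$ and use an ordered eigenbasis of $A$. By (5),

$$g_k=2\lambda_\star(A\Delta_k-\Delta_kA)P_\star A^{-1}+O(|\Delta_k|^2).$$

For $j\le q<i$, this says

$$(g_k+g_k^T)_{ij}=2\lambda_\star(\lambda_i/\lambda_j-1)(\Delta_k)_{ij}+O(|\Delta_k|^2),$$

and the coefficient is non-zero by the gap assumption. The two diagonal blocks of $\Delta_k$ are $O(|\Delta_k|^2)$, because $P_k^2=P_k$. Consequently,

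$$\Big|\sum_{k<n}\Delta_k\Big|\le C\Big|\sum_{k<n}(g_k+g_k^T)\Big|+C\sum_{k<n}d_k^2 .$$

By (13) and the second claim, the right side has expectation $O(\sqrt n)$. □

A single run also reaches the pseudo-orthonormal solutions sought in [4], for every admissible pair $\varphi,\psi$.

**Corollary 9.** *In the setting of Theorem 8, assume also (U), and put $\hat\lambda_n:=\frac1n\sum_{k<n}\hat J(W_k;X_{k+1})$. Almost surely, the pseudo-orthonormal matrices*

$$\bar u(\hat\lambda_n)^{1/(2q)}\,W_nG_n^{-1/2}$$

*are defined for large $n$, and their distance from the set of global maximizers of $J_X$ tends to zero.*

**Proof.** Lemma 4, the strong law for martingale differences with bounded variance, and $J_k\to\lambda_\star$ give $\hat\lambda_n\to\lambda_\star$. The displayed matrices are thus bounded. Each accumulation point has its projector in $\mathcal P$ and has Gram determinant $\bar u(\lambda_\star)$. It is therefore a global maximizer. □

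## 6 Non-orthonormal dynamics

We return to the differential system of [4],

$$\frac{dW}{dt}=\frac12\frac{\partial J_X}{\partial W}.\tag{14}$$

The pseudo-orthonormal matrices turn out to be one of a family of invariant manifolds that fills the set of full-rank matrices. This is an instance of the known link between symmetries and conserved quantities of gradient flows [10].

**Theorem 10 (Noise-free convergence).** *Assume (U), let $A$ be any positive definite matrix, and let $W(0)$ have full rank and Gram matrix $G_0$.*

1. *The solution of (14) exists for all $t\ge0$ and converges to a full-rank equilibrium $W_\infty$. Its range converges exponentially fast.*
2. *We have $W_\infty^TW_\infty=G_0+s_\infty I_q$, where $s_\infty$ is the unique number greater than $-\lambda_{\min}(G_0)$ with*
$$\det(G_0+s_\infty I_q)=\bar u(J(W_\infty)).$$
*In particular, the limit is pseudo-orthonormal if and only if $W(0)$ is.*
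3. *The limit is a global maximizer of $J_X$ for almost every $W(0)$. The same holds for almost every $W(0)$ in the manifold of pseudo-orthonormal matrices.*

**Proof.** With $G:=W^TW$ and $u:=\det G$, system (14) reads

$$\dot W=\tfrac12f_\lambda\,gWG^{-1}+uf_u\,WG^{-1}.$$

Since $W^Tg=0$, we obtain

$$\dot G=2uf_uI_q,\qquad \dot u=2u^2f_u\operatorname{tr}G^{-1},\qquad \dot J=\tfrac12f_\lambda|gWG^{-1}|^2 .$$

Hence $G=G_0+s(t)I_q$ for a scalar $s(t)$.

By (U), $u$ remains in any compact interval of $(0,\infty)$ that contains $u(0)$ and $\bar u([\lambda_p^q,\lambda_\star])$. The map $s\mapsto\det(G_0+sI_q)$ is a homeomorphism from $(-\lambda_{\min}(G_0),\infty)$ onto $(0,\infty)$. So $W$ remains in a compact set of full-rank matrices, and the solution is global.

On this compact set, Lemma 3 gives $\dot J\ge c|g|^2\ge c'\operatorname{dist}(J,\mathcal V)$. Thus $J$ increases exponentially fast to some $\nu\in\mathcal V$. By the Cauchy–Schwarz inequality,

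$$\int_t^{t+1}|g|\le C(\nu-J(t))^{1/2}.$$

The matrix $U:=WG^{-1/2}$ satisfies $\dot U=\frac12f_\lambda\,gWG^{-3/2}$. It therefore converges exponentially fast, and $g$ vanishes at its limit.

Given $\eta>0$, for large $t$ the quantity $\dot u$ is bounded away from zero and directed towards $\bar u(\nu)$ whenever $|u-\bar u(\nu)|\ge\eta$. Hence $u\to\bar u(\nu)$. This proves claims 1 and 2.

For claim 3 we use [11, Theorem 2]: for a $C^1$ self-map of a manifold with everywhere invertible derivative, the points whose orbits converge to fixed points having an eigenvalue of modulus greater than one form a null set.

Consider an equilibrium $W$ with $P(W)\notin\mathcal P$. Rotate it in the plane of the vectors $v,w$ of Lemma 3, with $\mu>\lambda$. The Gram matrix stays fixed, and by (4) the second derivative of $J_X$ along this curve is positive. The derivative of the time-one map of (14) at $W$ thus has an eigenvalue greater than one, and the cited theorem applies. It also applies on the manifold of pseudo-orthonormal matrices, which is invariant and contains the curve whenever it contains $W$. □

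## 7 Complements and discussion

### 7.1 Minor subspaces

Rule (1) with $\gamma<0$ is an ascent rule for $-J$. Lemma 3 holds for $-J$ with the order of the eigenvalues reversed, and Lemmas 4 and 5 do not involve the sign of $\gamma$. The proof of Theorem 8 therefore applies to the subspaces of the $q$ smallest eigenvalues. The gap condition in claim 3 becomes $\lambda_{p-q}>\lambda_{p-q+1}$.

### 7.2 Role of the hypotheses and limits of the results

Some condition on the support is necessary in Theorem 8. If $x$ always lies on a coordinate axis, then $XX^T$ is diagonal and rule (1) fixes every coordinate subspace. Likewise, the null set in Theorem 10 cannot be removed, since it contains the non-principal equilibria.

The on-line theorem concerns the plain determinant ratio. Other criteria are reached through Corollary 9, not by their own sampled gradients.

The average in claim 3 follows the idea of Polyak and Juditsky [14]. Its error has the usual statistical order $n^{-1/2}$, but storing it as written takes $O(p^2)$ memory.

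Finally, our constants come partly from compactness and from the barrier, and we do not bound them in terms of $p$, $q$ or the eigengap. From a random initial state, the bounds of [1, 8, 13] are more informative in that respect. Theorem 8 instead covers every full-rank initial state and every constant learning rate.

## 8 Conclusions

For non-degenerate i.i.d. inputs with finite moments, sampled gradient ascent on the determinant ratio converges to the set of principal subspaces from every full-rank state and at every constant learning rate, whatever the eigenvalue multiplicities. For criteria satisfying (U), the noise-free flow converges from every full-rank state and reaches a global maximizer from almost every one. Whether the on-line escape time can be bounded polynomially in the dimension remains open.
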